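# Constrained Stochastic Multi-Objective Optimization in Fixed Dimension: The Optimal Exponent 3 − 1/(d−1)

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the oracle complexity of constrained stochastic multi-objective optimization (CSMOO) on a compact convex subset of $\mathbb R^d$. Firstly, we determine, up to logarithms, how accurately values and gradients can be estimated along the iterates with a constant number of evaluations per iteration. For steps of size $t^{-3/4}$ and bounded variance, the known mean-square value error $O(t^{-1/2})$ of the CSMOO framework improves to $\tilde O(t^{-3/4-1/(4(d-1))})$ for $d\ge2$. Secondly, under mean-square smoothness and from a feasible start, we find an $\varepsilon$-Fritz John point with $\tilde O(\varepsilon^{-3+1/(d-1)})$ evaluations, without a constraint qualification. This is below the $\varepsilon^{-3}$ rate of variance reduction in every fixed dimension. Thirdly, we prove a matching lower bound for every $d\ge13$, and show that the complexity is $\tilde\Theta(\varepsilon^{-2})$ for $d\le4$.

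## 1 Introduction

Many design problems, such as secure beamforming, trade off several expected performance measures subject to constraints that are expectations too. An algorithm for such a problem has to estimate every value and gradient at a point that keeps moving. The paper *Constrained Stochastic Multi-Objective Optimization* [1] uses moving averages for this purpose. Its Theorem 1 proves their consistency, for full and block updates, with mean-square error $O(t^{-1/2})$ when the steps have size $t^{-3/4}$. Its guarantee of convergence to Fritz John points carries no rate.

Variance reduction lowers the estimation error to $O(t^{-3/4})$, but makes no use of the compactness of the decision space. A path of length $\Lambda$ in a set of unit diameter must revisit cells of size about $\Lambda^{-1/(d-1)}$, so information at coarser scales can be reused. We show that this effect determines the optimal rates. Our contributions are as follows.

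- We replace Theorem 1 of [1] by bounds that are minimax optimal up to logarithms for every compact convex decision space (Theorems 1 and 2). Values and gradients have different optimal exponents. Both block rules of [1] are covered.
- We give an algorithm that finds an $\varepsilon$-Fritz John point with $\tilde O(\varepsilon^{-3+1/(d-1)})$ evaluations, counting values and gradients. The hidden constants do not depend on $d$ (Theorem 3).
- We prove that no randomized algorithm has a smaller exponent when $d\ge13$, even with one objective, one noiseless constraint and reuse of samples (Theorem 4).

**Notations.** $\Delta_m$ is the probability simplex and $N_{\mathcal X}$ is the normal cone. Positive constants $c,C$ may change between occurrences. They are universal, except in Lemmas 3 and 4 and the proof of Theorem 4(i), where they may depend on $d$ and $\mathcal X$. A tilde hides logarithmic factors.

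## 2 Related Works

### 2.1 Estimation along a Trajectory

The rate in [1] follows the moving-average analysis of Mokhtari et al. [2]. Correcting the average by a same-sample difference gives a mean-square error proportional to the step size. This is SCSC for values [3] and, under mean-square smoothness, STORM for gradients [4]; see also [5, 6]. Gokhale et al. [7] adapt the sampling effort to the individual step lengths.

Our estimator combines three known ideas: Heinrich's multilevel method for parametric integration [8], dyadic time windows as in dynamic trace estimation [9], and the median of means [10, 11].

### 2.2 Constrained Stochastic Optimization

With sampled nonconvex constraints, mean-square smoothness and a regularity condition, penalty methods need $\tilde O(\varepsilon^{-5})$ samples [12]. Shi and Wang [13] use $\tilde O(\varepsilon^{-3})$ gradients and $\tilde O(\varepsilon^{-5})$ values under a strong constraint qualification. Even with exact constraints, the best rate reported in [13, 14] is $\varepsilon^{-3}$. That rate is optimal when the dimension may grow with $1/\varepsilon$, as shown by Arjevani et al. [15], whose Bernoulli masking we borrow. Jia and Grimmer [16] use Fritz John points to avoid constraint qualifications. Our outer iteration is a feasible direction method in the style of Zoutendijk [17].

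### 2.3 Optimization in Fixed Dimension

For exact oracles and no functional constraints, the complexity of stationarity in fixed dimension is studied in [18–21]. The global warm start that we use for $d\le4$ goes back to Vavasis [18]. Hidden-path lower bounds appear in [19, 22]. Our construction also draws on Whitney's function that is nonconstant along an arc of critical points [23].

## 3 Preliminaries

**Problem.** We minimize $(f_1,\dots,f_m)$ over a compact convex set $\mathcal X\subset\mathbb R^d$ of diameter $1$, subject to $g_1,\dots,g_n\le0$. Each of these functions has the form $\varphi(x)=\mathbb E\varphi(x,\xi)$, with $\varphi(\cdot,\xi)$ continuously differentiable and $\nabla\varphi=\mathbb E\nabla\varphi(\cdot,\xi)$. An *evaluation* returns the sampled values and gradients at one point for one sample. The samples $\xi_t$ are i.i.d. A trajectory is *predictable* if $x_t$ is determined before the randomness of iteration $t$ is drawn.

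**Assumption 1** (exponent $\alpha\in[0,1]$). *For each $\varphi$ and all $x,y\in\mathcal X$,*
$$\mathbb E\varphi(x,\xi)^2\le1,\qquad \mathbb E\|\nabla\varphi(x,\xi)\|^2\le1,\qquad\|\nabla\varphi(x)-\nabla\varphi(y)\|\le\|x-y\|,$$
$$\mathbb E\|\nabla\varphi(x,\xi)-\nabla\varphi(y,\xi)\|^2\le\|x-y\|^{2\alpha}.$$

After rescaling, the case $\alpha=0$ follows from the assumptions of [1], with the variance bounds imposed throughout $\mathcal X$. The case $\alpha=1$ is mean-square smoothness. It holds if the sample-wise Lipschitz constants of the gradients in [1] are square integrable.

**Fritz John Points.** Given a preference $\lambda\in\Delta_m$ and a reference point $z$, put $F_i=\lambda_i(f_i-z_i)$. The Tchebycheff objective is $\Phi=\max_iF_i$. We call $x\in\mathcal X$ an *$\varepsilon$-FJ point* if all $g_j(x)\le\varepsilon$ and some $(\nu,\mu)\in\Delta_{m+n}$ satisfies
$$\operatorname{dist}\Big(0,\ \sum_i\nu_i\nabla F_i(x)+\sum_j\mu_j\nabla g_j(x)+N_{\mathcal X}(x)\Big)\le\varepsilon,$$
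where $\nu_i=0$ if $F_i(x)<\Phi(x)-\varepsilon$, and $\mu_j=0$ if $g_j(x)<-\varepsilon$.

**Rate Functions.** Let $\mathcal N(h)$ be the largest number of points of $\mathcal X$ with pairwise distances at least $h$. For a horizon $T$ and a path length $\Lambda\ge1$, define
$$M(h)=\min\Big\{\mathcal N(h),\frac\Lambda h\Big\},\qquad R_q(T,\Lambda)=\sup_{0<h\le1}h^{2q}\min\Big\{h^2,\frac{h^{2\alpha}M(h)}T\Big\}.$$
The index $q=0$ will describe gradients and $q=1$ values. Note that $1/T\le R_1\le R_0$.

## 4 Methodology

### 4.1 Minimax Optimal Estimator

We first describe an estimator for $3T$ iterations with steps of length at most $\Lambda/T$. Here $T=2^J\ge2$, and $\beta\le1/4$ is a failure probability.

**Probes.** Write $\mathcal T_y(x)=\varphi(y)+\langle\nabla\varphi(y),x-y\rangle$. A *probe* of an edge $(y,y')$ draws a fresh $\xi$ and a uniform $U\in[0,1]$, and returns
$$G=\nabla\varphi(y',\xi)-\nabla\varphi(y,\xi),\qquad B=\nabla\varphi(y+U(y'-y),\xi)-\nabla\varphi(y,\xi).$$
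By the fundamental theorem of calculus,
$$\mathcal T_{y'}(x)-\mathcal T_y(x)=\langle\mathbb EB,y'-y\rangle+\langle\mathbb EG,x-y'\rangle.\tag{1}$$
We also fix a root $c_0\in\mathcal X$. A probe of the root returns $(\varphi(c_0,\xi),\nabla\varphi(c_0,\xi))$.

**Block Updates.** Under the block rules of [1], only one of $k$ gradient blocks is available per iteration. It is chosen cyclically, or independently at random with probabilities at least $p_{\min}$. A probe occupies a slot of $\kappa$ iterations, where
$$\kappa=1\ \text{(full)},\qquad\kappa=k\ \text{(cyclic)},\qquad\kappa=\lceil p_{\min}^{-1}\log(6kT/\beta)\rceil\ \text{(randomized)}.$$
Each block of the probe is computed, with fresh $\xi$ and $U$, when it is first selected in the slot. A block that is never selected is set to zero.

**Levels.** Put $h_j=2^{-j}$. A *sweep* consists of one slot for each level $j=0,\dots,J$. The first $T$ iterations contain $W=\lfloor T/(\kappa(J+1))\rfloor$ complete sweeps. Let $j_*$ be the largest $j\in\{1,\dots,J\}$ with $\mathcal N(h_j)\le\Lambda/h_j$, or $0$ if there is none.

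- *Stored levels, $j\le j_*$.* Let $\mathcal C_0=\{c_0\}$, and for $j\ge1$ let $\mathcal C_j$ be a maximal $h_j$-separated set. The parent of a point of $\mathcal C_j$ is a nearest point of $\mathcal C_{j-1}$. During the first $W$ sweeps, level $0$ probes the root, and level $j\ge1$ cycles through the edges from parents to points of $\mathcal C_j$.
- *Moving levels, $j_*<j\le J'$.* Let $w_j$ be the largest number in $2^{\mathbb Z}$ not exceeding $Wh_j/(2\Lambda)$. Let $J'$ be the largest $j\le J$ with $j\le j_*$ or $w_j\ge1$. Level $j$ divides time into windows $i=0,1,\dots$ of $w_j$ sweeps, and $y_{j,i}$ is the iterate at the start of window $i$. Throughout window $i\ge1$, it probes the edge from the parent of $y_{j,i}$ to $y_{j,i}$. This parent is a nearest point of $\mathcal C_{j_*}$ if $j=j_*+1$, and is $y_{j-1,\lfloor(i-1)/2\rfloor}$ otherwise.

**Value and Gradient Estimation.** Let $t>T$. If $J'>j_*$ and $t$ lies in window $i+1$ of level $J'$, put $c_{J'}=y_{J',i}$. If $J'=j_*$, let $c_{J'}$ be a point of $\mathcal C_{j_*}$ nearest to $x_t$. Following parents gives a chain $c_0,\dots,c_{J'}$. Estimate the mean probe of the root and of each edge by Lemma 1, with radius $4h_j$ at level $j$ and $\delta=\beta/(6T)$. Using (1), substitute these estimates in
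$$\mathcal T_{c_{J'}}=\mathcal T_{c_0}+\sum_{j=1}^{J'}(\mathcal T_{c_j}-\mathcal T_{c_{j-1}}).$$
The value and gradient at $x_t$ of the resulting affine function are the outputs $\hat\varphi(x_t)$ and $\hat\nabla\varphi(x_t)$.

**Proposition 1.** *Let Assumption 1 hold, and let the trajectory be predictable with steps at most $\Lambda/T$. Put $\ell=\log(T/\beta)$. With probability at least $1-\beta$, for all $T<t\le3T$,*
$$\|\hat\nabla\varphi(x_t)-\nabla\varphi(x_t)\|^2\le C\kappa\ell^4R_0(T,\Lambda),\qquad|\hat\varphi(x_t)-\varphi(x_t)|^2\le C\kappa\ell^4R_1(T,\Lambda).$$
*Both errors are always at most $C$.*

**Theorem 1** (Consistency and rates). *Let Assumption 1 hold and let $b\in[0,1]$. There is an estimator that uses one new sample and at most six evaluations per iteration and has the following property. For every predictable trajectory with $\|x_t-x_{t-1}\|\le t^{-b}$ and all $t\ge5$,*
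$$\mathbb E\|\hat\nabla\varphi(x_t)-\nabla\varphi(x_t)\|^2\le C\kappa_t(\log t)^4R_0(t,t^{1-b}),$$
$$\mathbb E|\hat\varphi(x_t)-\varphi(x_t)|^2\le C\kappa_t(\log t)^4R_1(t,t^{1-b}).$$
*Here $\kappa_t$ is $1$, $k$ or $p_{\min}^{-1}\log(kt)$ for the three update rules. Almost surely, the squared errors obey the same bounds for all large $t$.*

A constant factor in the step bound changes only $C$. The case $b=0$ allows arbitrary steps and has $R_0\le9t^{-2/(d+2)}$. Thus consistency does not need the summability condition on the steps in [1].

**Theorem 2** (Optimality of the rates). *Consider any estimator that observes $x_s$ at iteration $s$ and makes at most $K$ full evaluations per iteration, at any points and with any reuse of samples. For each $\mathcal X,\alpha,b$, each $t\ge2$ and each $q\in\{0,1\}$, there are a function satisfying Assumption 1 and a deterministic trajectory with $\|x_s-x_{s-1}\|\le s^{-b}$ for which the mean-square error at time $t$ is at least*
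$$\frac{c\,R_q(t,t^{1-b})}{K\log t}.$$
*The error is that of the gradient if $q=0$, and of the value if $q=1$.*

**Corollary 1.** *Let $\mathcal X$ have nonempty interior, $d\ge2$ and $b=3/4$. The minimax mean-square error is $\tilde\Theta(t^{-e})$, with $e$ given in the last column.*

| Case | [1] | Best of [1, 3, 4] | Optimal exponent |
|---|---|---|---|
| $\alpha=0$, value | $1/2$ | $3/4$ | $\frac34+\frac1{4(d-1)}$ |
| $\alpha=0$, gradient | $1/2$ | $1/2$ | $\frac12$ |
| $\alpha=1$, value | $1/2$ | $3/4$ | $\min\{1,\frac34+\frac3{4(d-1)}\}$ |
| $\alpha=1$, gradient | $1/2$ | $3/4$ | $\frac34+\frac1{4(d-1)}$ |

Where the exponent equals $1$, stored levels alone suffice, as in classical parametric integration [8].

### 4.2 Algorithmic Development

Each step solves a quadratic surrogate built from the nearly active functions. This surrogate is always feasible.

---

**Algorithm 1: Multilevel feasible directions**

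**Input:** start $x$, tolerance $\eta=\varepsilon/16$, and $\Lambda,T$ with $\gamma:=\Lambda/T\le\eta$.

Run the estimator for all $m+n$ functions, holding $x$ fixed for $T$ iterations. Then repeat at most $T$ times:

1. Call $F_i$ active if $\hat F_i(x)\ge\max_{i'}\hat F_{i'}(x)-4\eta$. Call $g_j$ active if $\hat g_j(x)\ge-2\eta$. Let $V$ be the set of estimated gradients of active functions.
2. Compute $\bar x=\arg\min_{y\in\mathcal X}\{\max_{v\in V}\langle v,y-x\rangle+\frac12\|y-x\|^2\}$.
3. If $\|\bar x-x\|\le4\eta$, **output** $\bar x$ and stop. Otherwise set $x\leftarrow x+\gamma(\bar x-x)/\|\bar x-x\|$.

---

**Theorem 3** (Complexity of Fritz John points). *Let Assumption 1 hold with $\alpha=1$, let $\varepsilon\in(0,1)$, and let a feasible point be given. With probability at least $1-\beta$, an $\varepsilon$-FJ point can be found with*

*(i) $\tilde O(\varepsilon^{-3+1/(d-1)})$ evaluations if $d\ge2$;*

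*(ii) $\tilde O(\varepsilon^{-2})$ evaluations if $d\le4$.*

*The hidden factors are universal constants and powers of $\log((m+n)/(\varepsilon\beta))$. The block rules multiply the bounds by $\tilde O(k)$ and $\tilde O(1/p_{\min})$, respectively.*

**Theorem 4** (Matching lower bounds). *Fix $\mathcal X$ with nonempty interior, let $m=n=1$, and let $\varepsilon$ be small. Suppose that a randomized algorithm, which may reuse samples, makes at most $Q$ evaluations. Suppose that it finds an $\varepsilon$-FJ point with probability at least $2/3$ on every instance of Theorem 3. Then*

*(i) $Q\ge\varepsilon^{-3+1/(d-1)}/\log^C(1/\varepsilon)$ if $d\ge13$;*

*(ii) $Q\ge c\varepsilon^{-2}$ for every $d$.*

*Both bounds hold even if the constraint is noiseless.*

## 5 Conclusions and Limitations

**Conclusions.** We obtained the minimax estimation rates for CSMOO. Under mean-square smoothness, the complexity of Fritz John points is $\tilde\Theta(\varepsilon^{-2})$ for $d\le4$ and $\tilde\Theta(\varepsilon^{-3+1/(d-1)})$ for $d\ge13$.

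**Limitations.** The exact Fritz John exponent for $5\le d\le12$ is not determined here. Unlike the moving averages of [1], our estimator evaluates away from the current iterate, uses the normalizing constants, and stores a table of polynomial size. We count oracle calls rather than arithmetic operations.

# Appendix

Section A collects the lemmas, and Section B proves the results of Section 4.

## A Important Lemmas

**Lemma 1** (Median of means [10, 11]). *Given $p\ge0$ independent copies of a random vector $Z$ with $\|\mathbb EZ\|\le r$ and $\mathbb E\|Z\|^2\le v^2$, and given $r$ and $\delta\le1/2$, one can compute a vector of norm at most $r$ whose distance to $\mathbb EZ$ is at most*
$$C\min\Big\{r,\ v\sqrt{\log(1/\delta)/(p+1)}\Big\}$$
*with probability at least $1-\delta$.*

*Proof.* Let $s=\lceil8\log(1/\delta)\rceil$. If $p<s$, return $0$, whose error is at most $\min\{r,v\}$. Otherwise form $s$ disjoint groups of size $\lfloor p/s\rfloor$. By Chebyshev's inequality, each group mean is within $\rho=2v/\sqrt{\lfloor p/s\rfloor}$ of $\mathbb EZ$ with probability at least $3/4$. By Hoeffding's inequality, a strict majority are within $\rho$ with probability at least $1-\delta$.

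Choose the group mean that centers the smallest ball containing a strict majority of the means. On the above event its radius is at most $2\rho$, so its center is within $3\rho$ of $\mathbb EZ$. Project this center onto the ball of radius $r$ about $0$. ∎

**Lemma 2.** *For $0<h'\le h\le1$, we have $h'\mathcal N(h')\ge h\mathcal N(h)/4$ and $\mathcal N(h)\le(3/h)^d$. For $d\ge2$,*
$$h^2M(h)\le9\Lambda^{1-1/(d-1)},\qquad h^4M(h)\le81\Lambda^{1-\min\{1,3/(d-1)\}}.\tag{2}$$

*Proof.* The first claim follows from monotonicity if $h'\ge h/4$. Otherwise attach a segment of length $h/4$ in $\mathcal X$ to each point of an $h$-separated set. These segments are at least $h/2$ apart, and each contains at least $h/(4h')$ points that are $h'$-separated. The second claim is the volume bound. It gives $M(h)\le(3/h)^{d\theta}(\Lambda/h)^{1-\theta}$ for $\theta\in[0,1]$. Take $\theta=1/(d-1)$ and $\theta=\min\{1,3/(d-1)\}$. ∎

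**Lemma 3** (Whitney extension [24, Chapter VI, Theorem 4]). *Let $E\subset\mathbb R^d$ be closed. Suppose that $F:E\to\mathbb R$ and $G:E\to\mathbb R^d$ are bounded by $L$, that $G$ is $L$-Lipschitz, and that*
$$|F(x)-F(x')-\langle G(x'),x-x'\rangle|\le L\|x-x'\|^2\qquad(x,x'\in E).$$
*Then $F$ has a $C^1$ extension to $\mathbb R^d$ with gradient $G$ on $E$. The extension, its gradient and the Lipschitz constant of its gradient are bounded by $CL$.*

**Lemma 4** (A long path that seldom comes near itself). *Let $d\ge4$. There is $C_0\ge1$ such that, for all large integers $R$ and $A=(\log R)^{C_0}$, the grid $[-R,R]^d\cap\mathbb Z^d$ contains a self-avoiding nearest-neighbor path $(z_i)$ with at least $R^d/A$ vertices and*
$$|i-i'|\le AR^{d-2}\|z_i-z_{i'}\|_\infty^2\quad\text{for all }i,i'.\tag{3}$$

*Proof.* For bounded $R$, a path with three vertices works with a constant in place of $A$. For large $R$, take a path $(z'_I)$ that works for $R'=\lceil\sqrt R\rceil$ with constant $A'\ge1$. Dilate it by $b=\lfloor\sqrt R/3\rfloor$, subdividing its edges.

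Inside the cube of radius $\lfloor b/8\rfloor$ around each dilated interior vertex, reroute the path so that it visits at least $cb^d$ points. To do so, traverse the concentric cube of half the radius row by row. Then join the two ends to the old entry and exit points by disjoint paths in the surrounding shell. The new path is self-avoiding, lies in $[-R,R]^d$, and has at least $c(bR')^d/A'\ge cR^d/A'$ vertices.

Cut it at the midpoints of the dilated edges. The piece belonging to $z'_I$ has at most $b^d$ vertices. Let $z_i\ne z_{i'}$ lie in pieces $I$ and $I'$. If $|I-I'|\le1$, then $|i-i'|\le2b^d\le2R^{d-2}$.

Otherwise put $D=\|z'_I-z'_{I'}\|_\infty$. The half-edges of the old path at these two vertices are at $\ell_\infty$-distance at least $D/2$. This is clear for $D\ge2$, and holds for $D=1$ because no two of them are halves of the same edge. Hence $\|z_i-z_{i'}\|_\infty\ge bD/2-b/4\ge bD/4$, and
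$$|i-i'|\le2|I-I'|b^d\le2A'R'^{\,d-2}b^dD^2\le32A'R^{d-2}\|z_i-z_{i'}\|_\infty^2.$$
Thus $CA'$ works for $R$. The recursion has $O(\log\log R)$ steps, which proves the lemma. ∎

## B Detailed Proofs

### B.1 Proofs of Proposition 1 and Theorem 1

**1. Geometry.** Suppose first that $W\ge1$. The iterate moves at most $\Lambda/W$ per sweep, and so at most $h_j$ in two windows of level $j$. Consequently every edge of level $j$ has length at most $2h_j$, and $\|x_t-c_{J'}\|\le h_{J'}$. Summing gives
$$\|x_t-c_j\|\le3h_j\qquad(0\le j\le J').\tag{4}$$
Since $w_{j-1}=2w_j$, the chain uses at each moving level the window preceding the current one. This window is complete. Its index is at least $1$, because $t>T$ and $2w_j\le W$. Both endpoints of each edge are known before its first probe.

**2. Sampling errors.** Under the randomized rule, some slot misses a block with probability at most $3Tke^{-\kappa p_{\min}}\le\beta/2$. Condition on a block sequence for which no slot does.

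Given the history when an edge is fixed, its probes are i.i.d. At level $j$, their mean has norm at most $4h_j$ and their second moment is at most $8h_j^{2\alpha}$. This includes the root, and includes block updates because squared norms add over blocks.

Let $p$ be the number of probes of a level-$j$ edge in the chain, or of the root. We claim that $p+1\ge W/(4M(h_j))$. At a stored level, Lemma 2 gives $|\mathcal C_j|\le4M(h_j)$, and $p\ge\lfloor W/|\mathcal C_j|\rfloor$. At a moving level, $M(h_j)=\Lambda/h_j$ and $p=w_j$.

At most $3T$ edges and roots are ever probed, and the bound of Lemma 1 is deterministic for unprobed edges. Also $T/W\le C\kappa\ell$. Put $\rho(h)=\min\{h^2,h^{2\alpha}M(h)/T\}$. By a union bound, with probability at least $1-\beta/2$ every level-$j$ estimate has error at most $e_j$, where
$$e_j^2=C\kappa\ell^2\rho(h_j).\tag{5}$$

**3. Summation.** By (1) and (4), the gradient error is at most $\sum_je_j+h_{J'}$. The value error is at most $C\sum_jh_je_j+h_{J'}^2$.

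If $J'=J$, then $h_{J'}^2=T^{-2}\le R_1$. If $J'<J$, put $h=h_{J'+1}$. Then $w_{J'+1}<1$ gives $M(h)/W>1/2$, and so $h^2\le C\kappa\ell\rho(h)$. In both cases the gradient error is a sum of at most $J+2$ terms, each with square at most $C\kappa\ell^2R_0$. The same holds for the value error with $R_1$. This proves the high-probability bounds.

The level-$j$ estimates have norm at most $4h_j$, so the errors are always bounded. If $W=0$, output zero; the claim then holds because $\kappa\ell R_q\ge c$. This proves Proposition 1.

**4. Removing the horizon.** For $T=2,4,8,\dots$, run a copy on the iterations $T<t\le4T$, with $\Lambda=T^{1-b}$ and $\beta=T^{-2}$. Use its outputs for $2T<t\le4T$. At most two copies run at once, each with three evaluations per iteration. They can share $\xi_t$, since Proposition 1 requires only predictability of the trajectory.

For these $t$, we have $R_q(T,T^{1-b})\le4R_q(t,t^{1-b})$. The failure event adds at most $CT^{-2}\le CR_q$ to the mean-square error. The failure probabilities are summable, so the Borel–Cantelli lemma gives the almost sure claim. ∎

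### B.2 Proofs of Theorem 2 and Corollary 1

Fix $h\in(0,1]$, and put $\gamma=t^{-b}$, $\Lambda=t\gamma$ and $r=h/8$.

**1. A path with an unpredictable end.** Let $p_0,p_1\in\mathcal X$ be at distance $1$, and put $e=p_1-p_0$. Let $Y$ be uniform on an $h$-separated set of size $\mathcal N(h)$. With independent fair signs $\sigma_i$, define
$$Z=p_0+\frac{Y-p_0}4+\frac e8+\sum_{i\ge1}\sigma_i2^{-i-3}e\ \in\mathcal X.$$
The path waits at $p_0$ until time $t-1/(2\gamma)$. It moves in a straight line to $p_0+(Y-p_0)/4+e/8$, arriving at time $t-1/(8\gamma)$. It then makes the displacements $\sigma_i2^{-i-3}e$ in order, at speed $\gamma$. Its speed never exceeds $\gamma$, and it reaches $Z$ at time $t$. Let $x_s$ be its position at integer time $s$.

Condition on the path up to time $s<t$, and put $\rho=\gamma(t-s)$. If $\rho\ge1/2$, any open ball of radius $r$ contains $Z$ with probability at most $1/\mathcal N(h)$. If $\rho<1/2$, condition also on $Y$ and on the signs of the displacements already begun. Then $Z$ is uniform on a segment of length at least $\rho/2$, so the probability is at most $4r/\rho$.

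Run the estimator with all oracle answers equal to zero. The expected number of its evaluations within distance less than $r$ of $Z$ is at most
$$K\Big(1+\frac t{\mathcal N(h)}+\frac h{2\gamma}(1+\log t)\Big)\le H:=CK\log t\cdot\max\Big\{1,\frac t{M(h)}\Big\}.$$

**2. The functions.** Let $\varphi_0(v)=c(1+\langle e,v\rangle)(1-\|v\|^2)_+^3$, with $c$ so small that $\varphi_0$ and its first two derivatives have norm at most $1$. Let $\xi$ be Bernoulli with mean $p=1/(2H)$, and set
$$\varphi^\pm(x,\xi)=\pm\frac\xi p\,\zeta r^2\varphi_0\Big(\frac{x-Z}r\Big),\qquad\zeta^2=\min\{1,ph^{2\alpha-2}\}.$$
Assumption 1 holds, since $\min\{\|x-y\|,2r\}\le h^{1-\alpha}\|x-y\|^\alpha$ and $\zeta^2h^{2-2\alpha}\le p$.

The all-zero run is independent of the samples. Hence, with probability at least $1-pH=1/2$, none of its evaluations inside the bump uses a sample equal to $1$. On this event it coincides with the true run for both signs. Averaged over the sign and the path, the mean-square error is therefore at least
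$$c\zeta^2h^{2+2q}\ge\frac{c\,h^{2q}}{K\log t}\min\Big\{h^2,\frac{h^{2\alpha}M(h)}t\Big\}.$$
Some sign and some path attain this average. Optimizing over $h$ proves Theorem 2.

**3. The corollary.** Here $\Lambda=t^{1/4}$. The upper bounds follow from (2) and from $\min\{h^2,t^{-3/4}/h\}\le t^{-1/2}$. Since $\mathcal X$ has interior, $\mathcal N(h)\ge c_{\mathcal X}h^{-d}$. For the lower bounds take $h=t^{-1/4}$ in the second row, $h=1$ where the exponent is $1$, and $h=t^{-1/(4(d-1))}$ otherwise. ∎

### B.3 Proof of Theorem 3

Suppose that all value and gradient errors in Algorithm 1 are at most $\eta$. Write $g_+=\max\{0,g_1,\dots,g_n\}$.

**1. Descent.** Comparing $\bar x$ with $y=x$ gives $\langle v,\bar x-x\rangle\le-\frac12\|\bar x-x\|^2$ for all $v\in V$. If the algorithm does not stop, every active function therefore has derivative at most $-\eta$ in the unit step direction. It decreases by at least $\gamma\eta-\gamma^2/2\ge\gamma\eta/2$.

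An inactive objective is below $\Phi(x)-2\eta$, and an inactive constraint is below $-\eta$. Each increases by at most $\gamma\le\eta$. Thus the next point $x^+\in\mathcal X$ satisfies
$$\Phi(x^+)\le\Phi(x)-\gamma\eta/2,\qquad g_+(x^+)\le\max\{0,g_+(x)-\gamma\eta/2\}.\tag{6}$$

**2. Stopping.** Suppose that the algorithm stops with $g_+(x)\le2\eta$. Optimality of $\bar x$ gives
$$0\in\operatorname{conv}V+(\bar x-x)+N_{\mathcal X}(\bar x).$$
Each vector of $V$ is within $5\eta$ of the corresponding true gradient at $\bar x$, so the FJ residual is at most $9\eta$. At $\bar x$, the active objectives are at least $\Phi(\bar x)-14\eta$, the active constraints are at least $-7\eta$, and $g_+\le6\eta$. Hence $\bar x$ is an $\varepsilon$-FJ point.

**3. Part (i).** Start at the feasible point and take $\Lambda=4/\eta$. By (6), $T$ steps would decrease $\Phi$ by $2$. But $\Phi$ varies by at most $1$ on $\mathcal X$, so the algorithm stops.

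Apply Proposition 1 to each function with failure probability $\beta/(m+n)$, holding the iterate fixed after stopping. By (2), all errors are at most $\eta$, and $\gamma\le\eta$, once
$$T\ge C\kappa\ell^4\eta^{-2}\Lambda^{1-1/(d-1)}.$$
This proves (i).

**4. Part (ii).** First run the estimator for $T$ iterations with $\Lambda=T$. There are no moving levels, so the event (5) does not involve the trajectory, and the value bound holds simultaneously at all points of $\mathcal X$. For $d\le4$, Lemma 2 gives $R_1\le81/T$. Thus $\tilde O(\kappa\eta^{-2})$ evaluations determine all functions uniformly within $\eta$.

Choose $x'$ that minimizes $\max_i\hat F_i$ to within $\eta$ over $\{\max_j\hat g_j\le\eta\}$. This set contains the feasible set. If $\Phi^*$ is the constrained minimum, then $g_+(x')\le2\eta$ and $\Phi(x')\le\Phi^*+3\eta$.

Run Algorithm 1 from $x'$ with fresh samples and $\Lambda=8$. By (6), $T$ steps would produce a feasible point with $\Phi\le\Phi^*-\eta$, so the algorithm stops. Since $R_0(T,8)\le8/T$, it suffices to take $T=\tilde O(\kappa\eta^{-2})$. ∎

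### B.4 Proof of Theorem 4

**Part (ii).** With $p_0,e$ as in B.2, take $g\equiv-1$ and $f^\pm(x,\xi)=\pm3\varepsilon(\xi/p)\langle e,x-p_0\rangle$, where $\xi$ is Bernoulli with mean $p=9\varepsilon^2$. An $\varepsilon$-FJ point has $\langle e,x-p_0\rangle\le1/3$ for $f^+$, and $\langle e,x-p_0\rangle\ge2/3$ for $f^-$. If $Q\le1/(4p)$, all objective answers vanish with probability at least $3/4$. The average success probability is then at most $5/8<2/3$.

**Part (i).** We hide a thin feasible set inside a long, known pipe and block it with many walls. Each wall has a small hole, and the slope leading to that hole is masked by noise.

Let $R$ be large, take $A$ from Lemma 4, and put
$$h=1/R,\qquad a=h^{d-1}/A,\qquad\omega=\sqrt a/h,\qquad S=\lfloor ch^{-d}/A\rfloor.$$

**1. The pipe.** In the unit cube around each interior vertex of the path of Lemma 4, join the centers of the entry and exit faces. Use a straight segment, or one fixed smooth planar bend that is perpendicular to the faces and straight near its ends. Parametrize the resulting curve by arc length $s$, and parametrize a tube of small constant radius around it by a parallel normal frame. Each piece of the tube is congruent to one of two models and stays in its own cube.

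Scaling by $ch$ and translating gives a smooth embedding
$$\Psi:[0,6S+6]\times\{v\in\mathbb R^{d-1}:\|v\|\le6\}\to\operatorname{int}\mathcal X$$
with $\|D\Psi\|+\|D^2\Psi\|\le Ch$ and $\|(D\Psi)^{-1}\|\le C/h$. If a function has first and second derivatives of sizes $D_1,D_2$ in the coordinates $(s,v)$, then in the variable $x$ it has
$$\text{gradient}\le CD_1/h,\qquad\text{Hessian}\le C(D_1+D_2)/h^2.\tag{7}$$

Let $E$ be the image of $[\frac12,6S+\frac{11}2]\times\{\|v\|\le5\}$. The ball of radius $ch$ about any point of $E$ lies in the pipe. The function $-ahs$ is bounded on the pipe, with gradient at most $Ca$ and Hessian at most $C$. This verifies the conditions of Lemma 3 for pairs in $E$ at distance less than $ch$. For the other pairs, $a\le C\|x-x'\|$, and (3) gives
$$ah|s-s'|\le Cah\cdot Ah^{2-d}\,\|x-x'\|^2/h^2=C\|x-x'\|^2.$$
Hence $-ahs$ extends from $E$ to a function $f_0$ on $\mathbb R^d$ whose value, gradient and gradient Lipschitz constant are at most $C$.

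**2. The random instance.** Fix a smooth $\psi$ with $\psi=1$ on $(-\infty,1]$, $\psi=0$ on $[2,\infty)$, and $\psi'<0$ on $(1,2)$. Write $v=(y,u)\in\mathbb R^5\times\mathbb R^{d-6}$. For $1\le i\le S$, *stage $i$* is the part of the pipe where $\tau:=s-6i\in[-3,3)$.

Draw all $\theta_i\in\mathbb R^5$ and $u_i\in\mathbb R^{d-6}$ independently and uniformly from the centered balls of radius $1/2$. Put $u_0=0$. On stage $i$, define the track
$$U(s)=u_i+\psi\big((\tau+3)/2\big)(u_{i-1}-u_i).$$
It equals $u_{i-1}$ for $\tau\le-1$ and $u_i$ for $\tau\ge1$. Set $U=0$ before the first stage and $U=u_S$ after the last.

The constraint is $g=a(\frac12-P)$. Here $P=0$ outside the pipe, and $P=P_0P_1P_2P_3$ inside it, with
$$P_0=(1-\psi(s))\,\psi(s-6S-3),\qquad P_1=\psi(\|u-U(s)\|/\omega),\qquad P_2=\psi(\|y\|),$$
$$P_3=1-\psi(|\tau|)\big(1-\psi(\|y-\theta_i\|/\omega)\big)\ \text{ on stage }i,\qquad P_3=1\ \text{ elsewhere}.$$
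The starting point $\Psi(2,0)$ has $g=-a/2$.

Let $r_l=2(2/3)^l$, for those $l\ge0$ with $r_l\ge\omega/2$, and put $p_l=(a/(hr_l))^2\le4a$. A sample $\xi$ consists of independent Bernoulli variables $\xi_{il}$ with means $p_l$. With $L=1+6\|\psi'\|_\infty$, the objective on stage $i$ is
$$f(x,\xi)=Lf_0(x)-ah\,\psi(|\tau|-1)\,\psi(\|u\|)\sum_l\frac{\xi_{il}}{p_l}\,r_l\,\psi(\|y-\theta_i\|/r_l).\tag{8}$$
Elsewhere $f(x,\xi)=Lf_0(x)$. The function $P$ and all terms added to $Lf_0$ are smooth and supported in $E$.

**3. Regularity.** By (7), the Hessian of $g$ is at most $Ca/(\omega h)^2=C$. Its value and gradient are bounded too.

The $L^2$ norm of $\xi_{il}/p_l$ is $hr_l/a$. By (7), at any point the Hessian of the $l$-th term of (8) has $L^2$ norm at most
$$C\big(r_l^2+\mathbf 1\{r_l<\|y-\theta_i\|<2r_l\}\big).$$
Its value and gradient have $L^2$ norms at most $Chr_l$. At most two of the indicators are nonzero, and $\sum_lr_l\le6$. Minkowski's inequality, integrated along segments, gives mean-square smoothness. Hence $f/C_1$ and $g/C_1$ satisfy Assumption 1 with $\alpha=1$, for a constant $C_1$.

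**4. Location of the FJ points.** We claim that, for a small constant $c_1$ and $\varepsilon\le c_1a$, every $\varepsilon$-FJ point of $(f/C_1,g/C_1)$ satisfies
$$P>0\quad\text{and}\quad s>6S+3.\tag{9}$$
Such a point has $P\ge1/4$, and it has $P\le3/4$ if its constraint multiplier is positive. Suppose that $s\le6S+3$. Since $P>0$, we have $\|y\|<2$ and $\|u\|<1$. Near the point, therefore,
$$f=-ah\big[Ls+\psi(|\tau|-1)H(\|y-\theta_i\|)\big],\qquad H(\rho)=\sum_lr_l\psi(\rho/r_l),$$
where the second term is absent outside the stages. We have $0\le H\le6$ and $H'\le0$. Moreover $H'\le-c$ on $[\omega,5/2]$, because each $\rho$ there has $\rho/r_l\in[1.2,1.8]$ for some $l$.

Put $\theta=\theta_i$ on stage $i$ and $\theta=0$ outside the stages. With the convention $0/0=0$, define the coordinate directions
$$E_0=(1,0,U'(s)),\qquad E_1=\Big(0,\frac{\theta-y}{\|\theta-y\|},\frac{U(s)-u}{\|U(s)-u\|}\Big).$$
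Then $-2Lah\le\partial_{E_0}f\le-ah$ and $\partial_{E_1}f\le0$. Choose a direction $D$ as follows.

- *Case A: the point lies in a stage, with $|\tau|\le2$ and $\|y-\theta\|\ge\omega$.* Here $\partial_{E_1}f\le-cah$. Take $D=E_1+\delta\operatorname{sign}(\tau)E_0$, with a small constant $\delta>0$.
- *Case B: otherwise.* Here $P_3=1$ near the point. Take $D=E_0+E_1$.

In both cases $\|D\|\le C$ and $\partial_Df\le-cah$. We check that each factor of $P$ has nonnegative derivative along $D$, and derivative at least $c$ if its value lies in $[1/4,0.95]$.

- $P_0$ is locally constant in Case A. In Case B its derivative is $-\psi'(s)$.
- For $P_1$, the direction $E_0$ preserves $u-U(s)$, while $E_1$ reduces its norm at unit rate unless it is zero.
- $P_2$ has zero derivative if $\|y\|\le1$. Otherwise $E_1$ reduces $\|y\|$ at rate at least $1/5$.
- For $P_3$ only Case A matters. Both factors of $1-P_3$ are nonincreasing along $D$. If their product lies in $[0.05,0.75]$, then both are at least $0.05$ and one is at most $0.9$. That one decreases at rate at least $c$.

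If $P\in[1/4,3/4]$, all four factors are at least $1/4$ and one is at most $(3/4)^{1/4}<0.95$. Thus $\partial_Dg\le-ca$.

The image of $D$ under $D\Psi$ has norm at most $Ch$. Every admissible convex combination of $\nabla f$ and $\nabla g$ therefore has norm at least $ca$. The normal cone is trivial at the point, so it is not $\varepsilon$-FJ when $c_1$ is small. This proves (9).

**5. A modified oracle.** Count the output as one more evaluation, and let $Q$ include it. An evaluation in stage $i$ is a *hit* if $\|y-\theta_i\|\le2\omega$, or if its sample has $\xi_{il}=1$ and $\|y-\theta_i\|\le2r_l$ for some $l$. For a fixed point and sample index, the probability of a hit is at most
$$C\Big(\omega^5+\sum_lp_lr_l^5\Big)\le\pi_0:=Ca^2/h^2,$$
where we used $\sqrt a\le h^3$. Without a hit, the answer is given by $f=Lf_0$ and $P_3=1-\psi(|\tau|)$. These formulas involve neither $\theta_i$ nor the $\xi_{il}$.

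Let $\iota$ be the largest index such that stages $1,\dots,\iota$ have all been hit, the current evaluation included. The modified oracle reports $P=0$ and $\nabla P=0$ whenever $\iota<S$ and $s>6\iota+5$. In all other respects it is truthful. Its answers depend on the track only through $u_1,\dots,u_\iota$.

Put $Q_0=\lfloor1/(8\pi_0)\rfloor$ and suppose that $Q\le Q_0S/2$. We bound two events in the modified run.

*Every stage is hit.* Fix $i$. Consider the auxiliary run in which stage $i$ is never declared hit and is always treated by the no-hit formulas. This run is independent of $\theta_i$ and of the variables $\xi_{il}$ of all samples. It agrees with the modified run until the first hit in stage $i$. So stage $i$ is hit within its first $Q_0$ evaluations with probability at most $Q_0\pi_0\le1/8$.

Fewer than $S/2$ stages receive more than $Q_0$ evaluations. If all stages are hit, at least $S/2$ are therefore hit within their first $Q_0$ evaluations. By Markov's inequality, this has probability at most $1/4$.

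*Some answer is false.* Since $P\ge0$ is smooth, $P=0$ implies $\nabla P=0$. A false answer thus requires $P>0$, $\iota<S$ and $s>6\iota+5$. If $s\le6\iota+7$, the evaluation lies in stage $\iota+1$ with $|\tau|\le1$ and is not a hit, so $P_3=0$. Hence $s>6\iota+7$. Then $U(s)$ is a convex combination of at most two of $u_{\iota+1},\dots,u_S$, one of which has weight at least $1/2$.

Condition on all $\theta_i$, all samples and the algorithm's random seed. At a given evaluation, the event $\{\iota=j\}$ and the query made on that event are determined by $u_1,\dots,u_j$. The later $u_i$ remain independent and uniform. So $P_1>0$ has conditional probability at most $C\omega^{d-6}\le C\omega^7$. Some answer is therefore false with probability at most
$$CQ\omega^7\le CSa^{3/2}h^{-5}\le Ch^{(d-13)/2}A^{-5/2}.$$
This tends to zero as $R\to\infty$, because $d\ge13$.

**6. Conclusion.** If no answer is false, the true and modified runs coincide, and by (9) success requires $\iota=S$. The success probability averaged over the instances is thus at most $1/4+o(1)<2/3$. Hence a successful algorithm has
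$$Q>\frac{Q_0S}2\ge\frac{c\,h^{2-d}}{Aa^2}=\frac{c\,h}{A^2a^3}\ge\frac{c\,a^{-3+1/(d-1)}}{A^2}.$$
Given a small $\varepsilon$, choose the largest $R$ with $c_1a\ge\varepsilon$. Then $a\le C\varepsilon$ and $A\le\log^C(1/\varepsilon)$, which proves (i). ∎
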